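\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\ep}{\varepsilon}
\newcommand{\aff}{\mathrm{aff}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\begin{document}

\begin{frontmatter}

\title{The Minimax Rate for Fusing Many Samples with a Common Median}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A sample of size $n$ from $N(\theta,1)$ is to be combined with $K$ independent
samples of size $m$ from unknown continuous distributions with median $\theta$.
At least $s$ of these distributions are informative, in the sense that their
distribution functions grow at a fixed linear rate near $\theta$, but it is not
known which ones. We show that, for $n\ge3$, the smallest error that can be
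guaranteed with 95\% probability is
\[
\min\left[\frac1{\sqrt n},\ \ \frac1{\sqrt{ms}}+\min_{1\le j\le m}\frac jm
\Big\{\frac ms\Big(\frac Km\Big)^{2^{-j}}\Big\}^{1/j}\right]
\]
up to universal constants, for all $K$, $m$ and $s$. We also find the dependence
on the error probability $\alpha$ for $e^{-5s}\le\alpha\le1/10$. For fixed $m$
and $n$ the rate has $m$ polynomial phases, and consistency requires
$s\gg K^{1/2^m}$. The rate is attained by an iteratively reweighted sign
interval, which has finite-sample coverage and does not use $s$. When every
population is unimodal about $\theta$, the second entry of the minimum becomes
$s^{-1/2}(K/s)^{1/(2^{m+1}-2)}$, with constants depending on $m$ and an
estimator that uses $s$.
\end{abstract}

\begin{keyword}
Data fusion; Common median; Minimax lower bound; Multiple samples;
Subset-of-signals model
\end{keyword}

\end{frontmatter}

\section{Introduction}
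\label{s:intro}

A small study can often be supplemented by measurements from other clinics or
laboratories. These sources may agree with the study on the center of the
measurements and on nothing else. Wang, Wu, Fu and Wang (2012) proposed to use
such a source through its median alone. They multiplied the parametric
likelihood of the study by an empirical likelihood (Owen, 1988; Qin and Lawless,
1994) for the median of the second sample. In their asymptotic variance the
information from the two samples adds, and they remarked that the method extends
to multiple samples. In this article we determine how much any method can gain
from multiple samples when the sources may be numerous, small and of very
different quality.

An example shows what is at stake. Suppose that $K$ laboratories report two
measurements each, and that an unknown set of $s$ laboratories is precise. The
sign test applied to the first measurements gives a confidence interval for the
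common median $\theta$, and this interval contains about $K^{1/2}$ of them. Keep
only the laboratories that reported these. Their second measurements are still
equally likely to fall on either side of $\theta$. They give a second sign
interval, which contains about $K^{1/4}$ of them. If both intervals covered
$[\theta,\theta+t]$, every laboratory with both measurements in that range would
be among the final $K^{1/4}$. The number of such laboratories is at least of
order $st^2$, so $t$ is at most of order $K^{1/8}s^{-1/2}$. The worst-case error
of the pooled median is of order $K^{1/2}/s$, which is larger when
$s\ll K^{3/4}$. Both are larger than the rate $s^{-1/2}$ that would follow if
the information simply added. We prove that the better of the two cannot be
improved, and we find the corresponding rate for every sample size.

Estimation of a common center from many small samples goes back to Neyman and
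Scott (1948). Recent work has concentrated on one observation from each
population; see Chierichetti, Dasgupta, Kumar and Lattanzi (2014), Pensia, Jog
and Loh (2022), and Devroye, Lattanzi, Lugosi and Zhivotovskiy (2023). Liang and
Yuan (2020) introduced the subset-of-signals benchmark, in which $s$ out of $K$
normal observations have variance at most one, and proved lower bounds for it.
Compton and Valiant (2024) matched these up to logarithmic factors. The rate is
$(K/s^4)^{1/6}$ for $s\ge K^{1/4}$ and $(K/s^4)^{1/2}$ for
$\log K\ll s\le K^{1/4}$. Han, Shetty and Shkrob (2026) attained it, again up to
logarithms, by an empirical Bayes method. Diakonikolas, Kane, Liu and Pittas
(2025) treated high dimensions. These results rely on normality or symmetry. Xia
(2019) bounded the error of the sample median of non-identically distributed
observations. Its rate is the first of the phases found below, and the only one
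when $m=1$. We know of no earlier minimax rate for this benchmark with repeated
observations when only the median is common.

Our upper and lower bounds agree up to universal constants, with no logarithmic
gap. The upper bound uses the median estimating function of Wang et al.\ (2012)
in successive rounds, with weights learned from the earlier rounds. Three of its
ingredients have precedents. Yuan and Liang (2020) studied iterative trimming,
Devroye et al.\ (2023) intersected confidence intervals to obtain adaptivity,
and Compton and Valiant (2024) screened bivariate normal observations on one
coordinate before testing on the other. The lower bound compares two mixtures in
the manner of Le Cam and Ingster (see Tsybakov, 2009). Its main step is a
hierarchy of populations in which each level conceals the next.

Section \ref{s:method} describes the model and the procedure and states the
theorems. Section \ref{s:examples} evaluates the rates for small and for growing
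samples. Section \ref{s:disc} discusses the scope of the results.

\section{Methodology}
\label{s:method}

We observe independent variables
\[
X_1,\ldots,X_n\sim N(\theta,1),\qquad
Y_{k1},\ldots,Y_{km}\sim F_k,\quad k=1,\ldots,K,
\]
where $n\ge0$, $m\ge1$, and each $F_k$ is an unknown continuous distribution
function with $F_k(\theta)=1/2$. Thus the estimating function
\[
g(y,x)=\mathbf 1(y\le x)-1/2
\]
has mean zero at $x=\theta$ in every sample. We call $F_k$ \emph{informative} if
\[
|F_k(\theta+t)-1/2|\ge|t|/8\qquad\mbox{for all }|t|\le1 .
\]
The standard normal, $t_3$, $t_5$ and double exponential distributions, centered
at $\theta$, are informative. Let $\cP_s$ be the set of all
$(\theta,F_1,\ldots,F_K)$ with at least $s$ informative populations. The minimax
error over a class $\cP$ is
\[
R(\cP)=\inf\Big\{t:\ \sup_{\cP}P(|\hat\theta-\theta|>t)\le\alpha
\mbox{ for some estimator }\hat\theta\Big\}.
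\]
We write $L=\log(1/\alpha)$, read $\sqrt{L/n}$ as $\infty$ when $n=0$, and assume
\begin{description}
\item[(A)] $1\le s\le K$ and $e^{-5s}\le\alpha\le1/10$.
\end{description}
The levels 90\%, 95\% and 99\% are allowed for every $s$. Define
\begin{equation}\label{e:rate}
\begin{gathered}
Q=\frac K{mL},\qquad A_j=\frac{mL}s\,Q^{2^{-j}},\qquad
\Lambda=\min_{1\le j\le m}jA_j^{1/j},\\
r=\sqrt{\frac L{ms}}+\frac\Lambda m .
\end{gathered}
\end{equation}
The first term of $r$ is the rate of an oracle who pools $s$ informative samples
and discards the rest. The second term is the cost of not knowing which samples
these are.

The direct extension of the unsmoothed empirical likelihood method cannot be
used when $K$ is large. The empirical likelihood of a sample vanishes at $x$
unless the sample has observations on both sides of $x$. With probability at
least $1-2(1-2^{-m})^K$, one sample lies wholly below $\theta$ and another lies
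wholly above it. The product of the $K$ empirical likelihoods is then zero
everywhere. We therefore combine the estimating functions linearly.

A \emph{schedule} is a finite sequence of disjoint blocks
$B_i\subset\{1,\ldots,m\}$ together with numbers $\rho_i>0$ whose sum is at most
one. Given a schedule, start from $v_{k0}=1/K$. In round $i$, compute
\begin{gather*}
G_i(x)=\sum_{k=1}^K\sqrt{v_{k,i-1}}\sum_{u\in B_i}g(Y_{ku},x),\qquad
\kappa_i=\Big\{|B_i|\log\frac8{\alpha\rho_i}\Big\}^{1/2},\\
I_i=\{x:\ |G_i(x)|\le\kappa_i\}.
\end{gather*}
The set $I_i$ is an interval, because $G_i$ is nondecreasing. Let $N_{ki}$ be
the number of $u\in B_i$ for which $Y_{ku}$ lies in the interior of $I_i$, and
update the weights by
\begin{equation}\label{e:update}
v_{ki}=v_{k,i-1}+\frac{\rho_i}{2\kappa_i}\,N_{ki}\sqrt{v_{k,i-1}} .
\end{equation}
A sample thus gains weight whenever it falls in the current interval.

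Let $\ell$ be the least positive integer with $Q^{2^{-\ell}}\le2$. We use the
following schedules, taking the blocks consecutively.
\begin{description}
\item[Schedule $j$, for $1\le j\le m$.] There are $j$ blocks of size
$\lfloor m/j\rfloor$, each with $\rho=4^{-j}$.
\item[Schedule $0$, used if $m\ge4\ell$.] First come $2\ell$ blocks of size
$\lfloor m/(4\ell)\rfloor$, each with $\rho=1/(8\ell)$. Then, for
$d=\lfloor\log_2m\rfloor-1,\ldots,2,1$ in this order, comes a block of size
$\lfloor m2^{-d-1}\rfloor$ with $\rho=2^{-d-2}$.
\end{description}
The sum of all the $\rho$'s in all the schedules is at most $4/9+1/4+1/4<1$. Let
$\hat I$ be the intersection of the intervals from all rounds of all schedules.
We call $\hat I$ the \emph{reweighted sign interval}. Let
\[
I_X=\big[\bar X-2\sqrt{L/n},\ \bar X+2\sqrt{L/n}\,\big],
\]
with $I_X=\mathbb R$ if $n=0$. The fused estimate $\hat\theta$ is the midpoint
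of $\hat I\cap I_X$, or zero if that set is empty or unbounded. The only input
besides the data is $\alpha$.

We now state the results. The proofs are in the Appendix. Theorem \ref{t:upper}
gives the coverage and the length of the interval.

\begin{thm}\label{t:upper}
There is a universal constant $C$ such that the following hold under (A).
\begin{description}
\item[(i)] $P(\theta\notin\hat I)\le\alpha/4$ for all continuous
$F_1,\ldots,F_K$ with median $\theta$.
\item[(ii)] If $t>0$ and at least $s$ populations satisfy
$F_k(\theta+t)-1/2\ge Cr$, then
$P([\theta,\theta+t]\subset\hat I)\le\alpha/4$. The corresponding statement
holds to the left of $\theta$.
\item[(iii)] If $n\ge L$ or $8Cr\le1$, then throughout $\cP_s$,
\[
P\Big(|\hat\theta-\theta|>32C\min\big\{\sqrt{L/n},\,r\big\}\Big)\le\alpha .
\]
\end{description}
\end{thm}

Part (ii) holds for every $t$ and every $s$ allowed by (A), with the same
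interval. The interval therefore adapts to the scale of the informative
populations as well as to their number.

Theorem \ref{t:lower} shows that no method has a better rate. This remains so on
the subclass $\cN_s\subset\cP_s$ in which at least $s$ populations are exactly
$N(\theta,1)$.

\begin{thm}\label{t:lower}
There is a universal constant $c>0$ such that, under (A) and for all $n\ge0$,
\[
R(\cP_s)\ge R(\cN_s)\ge c\min\big\{\sqrt{L/n},\,r\big\}.
\]
If $cr\ge1$, then $R(\cN_s)\ge c\sqrt{L/n}$. In particular, $R(\cN_s)=\infty$ if
$cr\ge1$ and $n=0$.
\end{thm}

Together the two theorems give, under (A) and for $n\ge L$,
\begin{equation}\label{e:main}
R(\cP_s)\asymp R(\cN_s)\asymp\min\big\{\sqrt{L/n},\,r\big\},
\end{equation}
with constants that do not depend on $n$, $K$, $m$, $s$ or $\alpha$.

The populations used to prove Theorem \ref{t:lower} may have a dip in their
densities near the median. One may ask whether the loss relative to the oracle
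is due only to such dips. Let $\cU_s\subset\cP_s$ be the subclass in which every
$F_k$ has a density that is nondecreasing to the left of $\theta$ and
nonincreasing to the right. Theorem \ref{t:uni} shows that a polynomial loss
remains for every fixed $m$.

\begin{thm}\label{t:uni}
Assume (A) and $n\ge L$. Up to constants depending only on $m$,
\[
R(\cU_s)\asymp\min\big\{\sqrt{L/n},\,r_*\big\},\qquad
r_*=\sqrt{\frac Ls}\Big(\frac Ks\Big)^{1/(2^{m+1}-2)} .
\]
The upper bound is attained by an estimator that uses $s$.
\end{thm}

\section{Numerical Illustrations}
\label{s:examples}

In this section $\alpha\in[e^{-5},1/10]$ is fixed. The numbers are calculated
from the theorems and do not come from simulation.

\subsection{Samples of Fixed Size}

Fix $m$ and $n\ge L$. By (\ref{e:main}), the minimax error tends to zero if and
only if $s/K^{1/2^m}\to\infty$. Each additional observation per sample replaces
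the number of informative samples required by its square root. By Theorem
\ref{t:uni}, unimodality does not change this threshold.

Now let $s=\lceil K^\beta\rceil$ with $2^{-m}<\beta\le1$. Then
$R(\cP_s)\asymp K^{-\gamma}$, where
\[
\gamma=\max_{1\le j\le m}\frac{\beta-2^{-j}}j .
\]
The $j$th expression is at least the $(j+1)$st exactly when
$\beta\ge(j+2)2^{-j-1}$. There are thus $m$ phases, separated by the first $m-1$
of the points $3/4,\ 1/2,\ 5/16,\ 3/16,\ldots$. For $\beta\ge3/4$, no fixed
number of replications improves the rate obtained with one observation. For
$\beta\ge1/2$, no fixed number improves on two. Table \ref{tab:exp} gives some
values.

\begin{table}[h]
\centering
\caption{Exponent $\gamma$ of the minimax error $K^{-\gamma}$ when
$s=\lceil K^\beta\rceil$ and $n\ge L$ is fixed.}
\label{tab:exp}
\footnotesize
\begin{tabular}{c|cccc|ccc|c}
\hline\hline
 &\multicolumn{4}{c|}{\itshape Common median only}
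 &\multicolumn{3}{c|}{\itshape Unimodal}&{\itshape Oracle}\\
$\beta$&$m=1$&$m=2$&$m=3$&$m=4$&$m=2$&$m=3$&$m=4$&\\
\hline
0.8&0.300&0.300&0.300&0.300&0.367&0.386&0.393&0.400\\
0.6&0.100&0.175&0.175&0.175&0.233&0.271&0.287&0.300\\
0.4&0&0.075&0.092&0.092&0.100&0.157&0.180&0.200\\
0.2&0&0&0.025&0.034&0&0.043&0.073&0.100\\
\hline\hline
\end{tabular}
\end{table}

For $m=2$ and $s\ge K^{1/4}$ the unimodal rate is $(K/s^4)^{1/6}$. Two
observations from each unimodal population therefore give, without a logarithmic
factor, the rate that Liang and Yuan (2020) and Compton and Valiant (2024) found
for one observation from each normal population.

\subsection{Samples of Growing Size}

Because the constants in (\ref{e:main}) are universal, we can say exactly when
the oracle rate is recovered. Note that $\ell\asymp\log\log(16+K/m)$.

\begin{cor}\label{c:oracle}
Fix $\alpha\in[e^{-5},1/10]$. Along any sequence of triples $(K,m,s)$ with
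$1\le s\le K$,
\[
r=O\big((ms)^{-1/2}\big)\quad\mbox{if and only if}\quad
\min\Big\{\frac Ks,\ \frac{s\ell^2}m\Big\}=O(1).
\]
This holds uniformly in $s$ if and only if $K=O(m)$.
\end{cor}

Thus, if the informative samples form a vanishing fraction of the whole, the
size of each sample must be at least of the order of the \emph{number} of
informative samples times $\{\log\log(16+K/m)\}^2$. The iterated logarithm
cannot be removed.

\section{Discussions}
\label{s:disc}

With two samples, fusion through a common median adds the information in the
samples. Corollary \ref{c:oracle} shows how far this extends to many samples in
order of magnitude, and (\ref{e:main}) gives the rate beyond that range. Since
the lower bound holds on $\cN_s$, a correct parametric model for the informative
sources does not improve the rate when the other sources are known only to share
the median.

The results concern rates. The constants in the proofs are large, and we do not
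claim that the reweighted sign interval competes with empirical likelihood for
two regular samples. We have assumed equal auxiliary sample sizes. We have not
determined the rate for symmetric populations, or whether the rate of Theorem
\ref{t:uni} can be attained without knowing $s$.

\section*{Appendix: Proofs}

We use the Chernoff bounds for a sum $W$ of independent Bernoulli variables:
\[
P(W\le EW/2)\le e^{-EW/8},\qquad
P(W\ge2h)\le e^{-h/3}\quad\mbox{for }h\ge EW .
\]
Assumption (A) gives $\log10\le L\le5s\le5K$ and $2e^{-2L}\le\alpha/4$.

\subsection*{Proof of Theorem \ref{t:upper}}

Fix a schedule. Each $Y_{ku}$ with $u\in B_i$ contributes a jump of size
$\sqrt{v_{k,i-1}}$ to the nondecreasing function $G_i$, and $|G_i|\le\kappa_i$
on $I_i$. Hence $\sum_kN_{ki}\sqrt{v_{k,i-1}}\le2\kappa_i$. By (\ref{e:update}),
for all data and all $i$,
\begin{equation}\label{e:mass}
\sum_kv_{ki}\le1+\rho_1+\cdots+\rho_i\le2 .
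\end{equation}

\noindent\textbf{Part (i).} The weights $v_{k,i-1}$ depend only on the earlier
blocks of the schedule. Given these blocks, the variables $g(Y_{ku},\theta)$
with $u\in B_i$ are independent and uniform on $\{-1/2,1/2\}$. Hoeffding's
(1963) inequality and (\ref{e:mass}) give
\[
P(\theta\notin I_i)\le2\exp(-\kappa_i^2/|B_i|)=\alpha\rho_i/4 .
\]
Summing over all rounds of all schedules proves (i).

\medskip\noindent\textbf{Part (ii).} Let $\cE$ be the event
$[\theta,\theta+t]\subset\hat I$. Fix $s$ samples whose populations satisfy the
hypothesis, and call them \emph{marked}. Put
\[
\lambda=mCr=C\big(\sqrt{mL/s}+\Lambda\big).
\]
The hypothesis forces $\lambda\le m/2$. Call an observation in
$(\theta,\theta+t)$ a \emph{hit}. Each observation of a marked sample is a hit
with probability at least $\lambda/m$. On $\cE$, the count $N_{ki}$ is at least
the number of hits of sample $k$ in block $i$.

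Since $L\ge\log8$, we have $\log(8/\rho_i)\le L+1/\rho_i-1\le L/\rho_i$, so
$\kappa_i^2\le2mL/\rho_i$. Put $w_{ki}=8mL\,v_{ki}$. Then (\ref{e:update}) and
(\ref{e:mass}) give
\begin{equation}\label{e:w}
w_{k0}\ge\frac1Q,\quad
w_{ki}\ge\max\big\{w_{k,i-1},\ \rho_i^{3/2}N_{ki}\sqrt{w_{k,i-1}}\big\},\quad
\sum_kw_{ki}\le16mL .
\end{equation}
Suppose that $\cE$ occurs and that sample $k$ has a hit in each of $h$ blocks
with the same value of $\rho$. Iterating the increasing map
$w\mapsto\rho^{3/2}\sqrt w$ shows that, after these blocks, its weight satisfies
\begin{equation}\label{e:iter}
w\ge\rho^3Q^{-2^{-h}} .
\end{equation}
Let $j$ attain the minimum that defines $\Lambda$, and put $a=A_j^{1/j}$, so
that $\lambda\ge Cja$. We take $C\ge2^{22}$ and enlarge it below.

\medskip\noindent\textbf{Case 1.} $a\le2^{-13}$.

We use schedule $j$. Its blocks have size at least $m/(2j)$. A marked sample
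therefore has a hit in a given block with probability at least
\[
1-e^{-\lambda/(2j)}\ge1-\exp(-2^{13}a)\ge2^{12}a .
\]
Let $W$ be the number of marked samples with a hit in all $j$ blocks. Then
$EW\ge2^{12j}sA_j$. On $\cE$, (\ref{e:w}) and (\ref{e:iter}) give
\[
W\le16mL\cdot64^jQ^{2^{-j}}=16\cdot64^jsA_j\le EW/2 .
\]
Also $sA_j=(mL)^{1-2^{-j}}K^{2^{-j}}\ge\min(mL,K)\ge L/5$. Hence
$P(\cE)\le e^{-EW/8}\le e^{-2L}\le\alpha/4$.

\medskip\noindent\textbf{Case 2.} $a>2^{-13}$.

Here $j<m$, since otherwise $\lambda\ge Cma>m/2$. By the minimality of $j$,
\[
A_{j+1}\ge\Big(\frac{ja}{j+1}\Big)^{j+1}\ge\frac{a^{j+1}}4,
\qquad\mbox{so}\qquad
Q^{2^{-j-1}}=\frac{A_j}{A_{j+1}}\le\frac4a<2^{15}.
\]
It follows that $\ell\le j+5\le6j$ and $\lambda\ge2^{-16}C\ell$. By enlarging
$C$ we can make $\lambda/\ell$, and hence $\lambda$, exceed any given universal
constant. In particular $m\ge2\lambda\ge32\ell$, and schedule $0$ is in use.

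Put $d_0=\lfloor\log_2\sqrt\lambda\rfloor$, so that
$1\le d_0\le\lfloor\log_2m\rfloor-1$. Call a marked sample \emph{successful} if
it has hits in at least $\ell$ of the first $2\ell$ blocks of schedule $0$, and
has at least $\lambda2^{-d-3}$ hits in the later block indexed by $d$ for every
$d\le d_0$. The first blocks have size at least $m/(8\ell)$. The expected number
of hits in block $d\le d_0$ is at least $\lambda2^{-d-2}\ge\sqrt\lambda/4$. For
large $C$, a marked sample thus fails with probability at most
\[
4^\ell e^{-\lambda/8}+d_0e^{-\sqrt\lambda/32}\le e^{-20}/4 .
\]
Failures are independent. The probability of at least $s/2$ failures is at most
$2^s(e^{-20}/4)^{s/2}=e^{-10s}\le\alpha/4$.

It remains to show that $\cE$ cannot occur when at least $s/2$ marked samples
are successful. Suppose that it does. By (\ref{e:iter}), a successful sample has
$w\ge(8\ell)^{-3}/2\ge\lambda^{-3}$ after the first $2\ell$ rounds, and its
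weight never decreases. In the round indexed by $d\le d_0$ we have
\[
\rho^{3/2}N\ge2^{-5d/2-6}\lambda\ge2^{-9d}\lambda ,
\]
so this round replaces $w/\lambda^2$ by at least $2^{-9d}\sqrt{w/\lambda^2}$.
Apply this for $d=d_0,\ldots,1$, and use $\sum_{d\ge1}d\,2^{1-d}=4$ and
$2^{-d_0}\le2/\sqrt\lambda$. For large $C$ the final weight satisfies
\[
\frac w{\lambda^2}\ge(\lambda^{-5})^{2^{-d_0}}\,2^{-36}
\ge\lambda^{-10/\sqrt\lambda}\,2^{-36}\ge2^{-37}.
\]
Now (\ref{e:w}) gives $2^{-38}s\lambda^2\le16mL$. This contradicts
$\lambda\ge2^{22}\sqrt{mL/s}$.

The same argument applies with hits in $(\theta-t,\theta)$. This proves (ii).

\medskip\noindent\textbf{Part (iii).} We have
$P(\theta\notin I_X)\le2e^{-2L}\le\alpha/4$. If $\theta\in\hat I\cap I_X$, then
$|\hat\theta-\theta|\le4\sqrt{L/n}$. If $8Cr\le1$, apply (ii) on both sides with
$t=8Cr$. With probability at least $1-\alpha$, the set $\hat I\cap I_X$ then
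contains $\theta$ and lies in $[\theta-t,\theta+t]$, which proves the claim. If
$8Cr>1$ and $n\ge L$, then $4\sqrt{L/n}\le4<32Cr$, and the first bound suffices.
\hfill$\square$

\subsection*{Proof of Theorem \ref{t:lower}}

Write $\aff(P,P')=\int\sqrt{dP\,dP'}$ for the affinity and $H^2=2-2\,\aff$ for
the squared Hellinger distance. We use two standard facts (Tsybakov, 2009,
Section 2.4). The two error probabilities of any test between $P$ and $P'$ add
up to at least $\aff^2/2$, and $H^2$ is at most the $\chi^2$ divergence. For
$N(t,1)$ and $N(-t,1)$ we have $\aff^2=e^{-t^2}$.

\begin{lem}\label{l:test}
Assume (A). Consider two priors, concentrated on $\theta=t$ and on $\theta=-t$,
each giving mass at least $1-\alpha/4$ to a class $\cP$. If the two marginal
laws of the data have $\aff^2\ge e^{-L/4}$, then $R(\cP)\ge t$.
\end{lem}

\noindent\emph{Proof.} If $R(\cP)<t$, the sign of a suitable estimator is a test
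whose errors add up to at most $2(\alpha+\alpha/4)$. But
$\alpha^{1/4}/2>5\alpha/2$ for $\alpha\le1/10$. \hfill$\square$

\medskip
We shall mostly draw $F_1,\ldots,F_K$ independently from one prior. If each
$F_k$ is of a required type with probability at least $64s/K$, then fewer than
$s$ are of that type with probability at most $e^{-8s}\le\alpha/4$. Let $H^2$
refer to the two marginal laws of a single auxiliary sample. The affinity
condition of Lemma \ref{l:test} then holds if
\begin{equation}\label{e:cond}
nt^2\le L/8\qquad\mbox{and}\qquad KH^2\le L/16 .
\end{equation}
Indeed, (\ref{e:cond}) and (A) give $H^2\le1$, so
$(1-H^2/2)^{2K}\ge e^{-2KH^2}\ge e^{-L/8}$.

The next lemma contains the construction. For $0\le\ep\le1/2$ and $0<\tau\le1$,
let $P^\pm_\ep$ be the law on $\{-1,0,1\}$ with respective probabilities
\[
\frac{1-\ep\mp\tau\ep}2,\qquad\ep,\qquad\frac{1-\ep\pm\tau\ep}2 .
\]

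\begin{lem}\label{l:hide}
Let $0<p\le1/2$, $\lambda=mp$, $S>0$ and $0<\Gamma\le K$. Put
$D_i=4^{-i}\,i!\,\Gamma(K/\Gamma)^{2^{-i}}$, and suppose that
\begin{equation}\label{e:hyp}
2S\lambda^i\le D_i\qquad\mbox{for }0\le i\le m .
\end{equation}
Then there is a finitely supported probability measure $\Pi$ on $[0,p]$ with
$\Pi\{p\}\ge S/K$ such that the mixtures
$P^\pm=\int(P^\pm_\ep)^{\otimes m}\,\Pi(d\ep)$ satisfy
\[
KH^2(P^+,P^-)\le12\,\tau^2e^{4\lambda}\,\Gamma/m .
\]
\end{lem}

\noindent\emph{Proof.} The ratios
\[
x_i=\frac{D_{i+1}}{D_i}=\frac{i+1}4\Big(\frac K\Gamma\Big)^{-2^{-i-1}}
\]
increase with $i$. Hence $D_lx_l^{\,i-l}\le D_i$ for all $i,l\ge0$. Consider the
measure
\[
S\delta_\lambda+\sum_{0\le l<m:\ x_l\le\lambda}2^{-l-2}D_l\,x_l^{-l}\,\delta_{x_l}
\]
on $[0,\lambda]$. By (\ref{e:hyp}), its $i$th moment is at most $D_i/2+D_i/2$
for $0\le i\le m$. In particular its mass is at most $D_0=K$. Add an atom at
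zero to bring the mass to $K$, and call the result $\nu$. Its moments
$M_i=\int x^i\,\nu(dx)$ satisfy $0<M_i\le D_i$ for $0\le i\le m$.

Let $i<m$. If $x_i\le\lambda$, the atom at $x_i$ gives $M_i\ge2^{-i-2}D_i$. If
$x_i>\lambda$, then $M_{i+1}\le x_iM_i$, so
$M_{i+1}^2/M_i\le x_i^2D_i=D_{i+1}^2/D_i$. In both cases
\[
\frac{M_{i+1}^2}{M_i}\le2^{i+2}\frac{D_{i+1}^2}{D_i}=2^{-i-2}(i+1)^2\,i!\,\Gamma .
\]
Since $\sum_{i\ge0}(i+1)^22^{-i}=12$, we obtain
\begin{equation}\label{e:moments}
\sum_{i=0}^{m-1}\frac{M_{i+1}^2}{i!\,M_i}\le3\Gamma .
\end{equation}

Let $\Pi$ be the law of $x/m$ when $x$ has law $\nu/K$. The set of coordinates
equal to zero has the same distribution under $P^+$ and $P^-$. It has size $i$
with probability
\[
\omega_i=\binom mi\int\ep^i(1-\ep)^{m-i}\,\Pi(d\ep).
\]
Given this set and $\ep$, the other $m-i$ coordinates are independent signs with
mean $\pm\mu$, where $\mu=\tau\ep/(1-\ep)\le\min(1,2p)$. Let $E_i$ denote
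expectation under the conditional law of $\ep$ given a zero set of size $i$, and
let $\mu'$ be an independent copy of $\mu$. Under either hypothesis, the
$\chi^2$ divergence of the conditional law of the signs from the uniform law is
\[
E_i(1+\mu\mu')^{m-i}-1\le E_i\big(e^{m\mu\mu'}-1\big)\le me^{2\lambda}(E_i\mu)^2,
\]
because $0\le m\mu\mu'\le2\lambda$. The triangle inequality for $H$ now gives
\[
H^2(P^+,P^-)\le4me^{2\lambda}\sum_{i=0}^{m-1}\omega_i(E_i\mu)^2 .
\]
Finally, $(1-\ep)^m\ge e^{-2\lambda}$ on $[0,p]$ and $\binom mi\le m^i/i!$, so
\[
\omega_i(E_i\mu)^2
=\tau^2\binom mi
\frac{\{\int\ep^{i+1}(1-\ep)^{m-i-1}\,d\Pi\}^2}{\int\ep^i(1-\ep)^{m-i}\,d\Pi}
\le\frac{\tau^2e^{2\lambda}}{Km^2}\cdot\frac{M_{i+1}^2}{i!\,M_i}.
\]
The lemma follows from (\ref{e:moments}). \hfill$\square$

\medskip
We turn to the theorem. First let $s$ of the populations be $N(\pm t,1)$. Let
the others equal one fixed continuous distribution with mass $1/2$ on each side
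of $[-t,t]$. Then $\aff^2=e^{-(n+ms)t^2}$, and Lemma \ref{l:test} gives
\begin{equation}\label{e:oracle}
R(\cN_s)\ge\Big\{\frac L{4(n+ms)}\Big\}^{1/2}
\ge\frac1{\sqrt8}\min\Big\{\sqrt{\frac Ln},\ \sqrt{\frac L{ms}}\Big\}.
\end{equation}

\noindent\textbf{Case 1.} $K<\max(256s,mL)$.

If $K<256s$, then $\Lambda\le A_1=\sqrt{mLK}/s\le16\sqrt{mL/s}$. Otherwise
$256s\le K<mL$. Then $m\ge2$ by (A), and
$\Lambda\le2A_2^{1/2}\le2\sqrt{mL/s}$. In either case
$r\le17\sqrt{L/(ms)}<40$. The first assertion follows from (\ref{e:oracle}), and
the second is vacuous if $c\le1/40$.

\medskip\noindent\textbf{Case 2.} $K\ge\max(256s,mL)$.

Put $c_1=(102400\,e^8)^{-1}$. We claim that $R(\cN_s)\ge t$ whenever $t>0$ and
\begin{equation}\label{e:t}
nt^2\le L/8,\qquad\min(t,1/2)\le c_1\Lambda/m .
\end{equation}
Together with (\ref{e:oracle}), the claim gives the first assertion. If
$r\ge\sqrt5+1/(2c_1)$, then $c_1\Lambda/m\ge1/2$ and the second condition in
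(\ref{e:t}) holds for every $t$. So the claim gives the second assertion too.

Let $p=\Phi(2t)-1/2\le\min(t,1/2)$, where $\Phi$ is the standard normal
distribution function. Then $\lambda=mp\le c_1\Lambda$, and hence
\begin{equation}\label{e:A}
A_i\ge\{\lambda/(c_1i)\}^i\qquad\mbox{for }1\le i\le m .
\end{equation}
We apply Lemma \ref{l:hide} with
\[
\tau=1,\qquad S=128s,\qquad\Gamma=\eta mL,\qquad\eta=e^{-4\lambda}/200 .
\]
We have $\Gamma\le K$, and (\ref{e:hyp}) holds for $i=0$ because $K\ge256s$.
Since $\Gamma(K/\Gamma)^{2^{-i}}\ge\eta sA_i$, it holds for $1\le i\le m$ if
\begin{equation}\label{e:need}
e^{4\lambda}(4\lambda)^i/i!\le A_i/51200 .
\end{equation}
If $i\ge\lambda$, then by (\ref{e:A}) the left side is at most
$(4e^5\lambda/i)^i\le(4e^5c_1)^iA_i$. If $1\le i<\lambda$, put
$j=\lceil\lambda\rceil\le2\lambda\le m$. As $Q\ge1$, (\ref{e:A}) gives
$A_i\ge A_j\ge(2c_1)^{-j}$, and the left side is at most
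$e^{8\lambda}\le(2e^8c_1)^jA_i$. In both cases (\ref{e:need}) follows from the
choice of $c_1$. The lemma yields $\Pi$ with
$KH^2(P^+,P^-)\le12L/200<L/16$.

Label the cells $(-\infty,-t)$, $[-t,t]$ and $(t,\infty)$ by $-1$, $0$ and $1$.
Under $\theta=\pm t$, generate each population as follows. Draw $\ep\sim\Pi$ and
an independent fair sign $\xi$. Give the cells the probabilities $P^\pm_\ep$,
and within each cell use the conditional law of $N(\xi t,1)$. The cell
probabilities are $(1/2-\ep,\ep,1/2)$ when $\theta=t$ and $(1/2,\ep,1/2-\ep)$
when $\theta=-t$. The population is therefore continuous with median $\theta$.
It equals $N(\theta,1)$ when $\ep=p$ and $\xi t=\theta$, which has probability
at least $64s/K$.

A sample is obtained from its cell labels by drawing $\xi$ and then drawing
within the cells. This randomization is the same under both hypotheses, so it
cannot increase the Hellinger distance. Thus (\ref{e:cond}) holds, and Lemma
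\ref{l:test} proves the claim. \hfill$\square$

\subsection*{Proof of Theorem \ref{t:uni}}

Put $J=s(s/K)^{1/(2^m-1)}$. Then $J\le s$, $J(K/J)^{2^{-m}}=s$ and
$r_*=\sqrt{L/J}$.

\medskip\noindent\textbf{Lower bound.} Let $b=256(2m)^m$. If $b^2J>K$, then
$r_*\le b\sqrt{L/K}$. Taking all populations to be $N(\pm t,1)$ in Lemma
\ref{l:test} gives $R(\cU_s)^2\ge L/\{4(n+mK)\}$, which suffices.

Suppose that $\Gamma=b^2J\le K$. For $0\le i\le m$,
\[
\Gamma(K/\Gamma)^{2^{-i}}\ge\Gamma(K/\Gamma)^{2^{-m}}\ge bs ,
\]
so (\ref{e:hyp}) holds with $p=1/2$ and $S=128s$. Let
\[
t=\min\Big\{\sqrt{\frac L{8n}},\ \frac{r_*}{7be^m}\Big\}\le1,\qquad\tau=t/2 .
\]
Lemma \ref{l:hide} gives $KH^2\le3t^2e^{2m}b^2J\le3L/49<L/16$. The last
inequality is strict. We may therefore move any atom of $\Pi$ at zero to a small
positive point and retain (\ref{e:cond}).

Use the cells $(-2-T,-2)$, $[-2,2]$ and $(2,2+T)$, with probabilities
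$P^\pm_\ep$ and the uniform law within each cell. The resulting distribution
function satisfies
\[
F(\pm t)=\frac{1-\ep\mp\tau\ep}2+\frac{\ep(2\pm t)}4=\frac12 .
\]
Choose $T$ so that $1/T\le\ep/4$ on the support of $\Pi$. Every population is
then unimodal about $\theta=\pm t$. When $\ep=1/2$ its density is $1/8$ on
$[-2,2]\supset[\theta-1,\theta+1]$, so it is informative. Lemma \ref{l:test}
gives $R(\cU_s)\ge t$.

\medskip\noindent\textbf{Upper bound.} Put
\[
z=\sqrt{mL},\qquad Z=8^{-m}\sqrt J/4,\qquad t=16z/Z=64\cdot8^m\sqrt m\,r_* .
\]
If $t>1$, then $\bar X$ attains the stated rate, because $n\ge L$. Suppose that
$t\le1$, so that $Z\ge16z$. Let $K_0=K$ and $K_i=2Z\sqrt{K_{i-1}}$. Then
\[
K_i=4Z^2\{K/(4Z^2)\}^{2^{-i}}\ge4Z^2,\qquad
K_m=(4Z^2/J)^{1-2^{-m}}s\le8^{-m}s/2 .
\]
Start from $S_0=\{1,\ldots,K\}$. For $i=1,\ldots,m$, put $h_i=Z\sqrt{K_{i-1}}$
and
\begin{align*}
G_i(x)&=\sum_{k\in S_{i-1}}g(Y_{ki},x),&
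I_i&=\{x:|G_i(x)|\le z\sqrt{K_{i-1}}\},\\
V_i&=\{x:|G_i(x)|\le h_i\},&
S_i&=\{k\in S_{i-1}:Y_{ki}\in\mathrm{int}\,V_i\}.
\end{align*}
Counting the jumps of $G_i$ shows that $|S_i|\le2h_i=K_i$. Let
$\tilde I=\bigcap_iI_i$. Hoeffding's inequality, applied conditionally in each
round, gives $P(\theta\notin\tilde I)\le2me^{-2mL}\le\alpha/4$.

We next show that, in each round,
\begin{equation}\label{e:round}
P\big([\theta,\theta+t]\subset I_i,\ [\theta,\theta+1]\not\subset V_i\big)
\le e^{-th_i/24}\le e^{-21mL}.
\end{equation}
The second inequality holds because $th_i=16z\sqrt{K_{i-1}}\ge32zZ\ge512mL$. For
the first, condition on the earlier rounds and let
$\mu_i=\sum_{k\in S_{i-1}}\{F_k(\theta+1)-1/2\}$.

Suppose that $\mu_i\ge h_i/3$. Each $F_k$ is concave on $[\theta,\infty)$, so
the count $G_i(\theta+t)-G_i(\theta)$ has mean at least $th_i/3$. On the event
in (\ref{e:round}) this count is at most $2z\sqrt{K_{i-1}}=th_i/8$. This has
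probability at most $e^{-th_i/24}$.

Suppose instead that $\mu_i<h_i/3$. On the event in (\ref{e:round}) we have
$|G_i(\theta)|\le h_i/16$ and $G_i(\theta+1)>h_i$. The count
$G_i(\theta+1)-G_i(\theta)$, whose mean is $\mu_i$, then exceeds $2h_i/3$. This
has probability at most $e^{-h_i/9}$, and (\ref{e:round}) follows.

Let $W$ be the number of samples that lie wholly in $(\theta,\theta+1)$. Then
$EW\ge8^{-m}s\ge2K_m\ge8Z^2$. If every $V_i$ contains $[\theta,\theta+1]$, then
$W\le|S_m|\le EW/2$, which has probability at most $e^{-Z^2}\le e^{-21mL}$.
Together with (\ref{e:round}), this gives
\[
P([\theta,\theta+t]\subset\tilde I)\le(m+1)e^{-21mL}\le\alpha/4 .
\]
The same bound holds to the left of $\theta$. With probability at least
$1-\alpha$, the midpoint of $\tilde I\cap I_X$ is therefore within
$\min\{4\sqrt{L/n},\,t\}$ of $\theta$. \hfill$\square$

\subsection*{Proof of Corollary \ref{c:oracle}}

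Put $y=mL/s$. The condition on $r$ is that $\Lambda=O(\sqrt y)$. By splitting
the sequence, we may treat the alternatives below separately.

If $K/s$ is bounded, then $\Lambda\le A_1=\sqrt{yK/s}=O(\sqrt y)$. If
$\ell=O(\sqrt y)$, let $j=\max\{\ell,\lceil\log y\rceil\}=O(\sqrt y)$. When
$j\le m$, we have $A_j\le2e^j$ and $\Lambda\le2ej$. When $j>m$, we have
$m=O(\sqrt{m/s})$. Then $m$, $y$, $\ell$ and $K$ are all bounded, and the first
alternative applies.

Conversely, suppose that $jA_j^{1/j}\le M\sqrt y$ for some $j$ and a constant
$M$. If $j=1$, then $K/s\le M^2$. If $j\ge2$ and $y\le1$, then
$Q^{2^{-j}}\le(M/j)^j$. So either $Q\le1$, or $j\le M$ and $Q$ is bounded. In
both cases $K/s=yQ$ is bounded. If $y>1$ and $Q\le1$, then $\ell=1\le\sqrt y$.
If $y>1$ and $Q>1$, then $j\le M\sqrt y$ and
\[
2^{-j}\log Q\le j\log(M\sqrt y/j)\le M\sqrt y ,
\]
so $\ell=O(\sqrt y)$.

Finally, if $K=O(m)$, then the product of $K/s$ and $s\ell^2/m$ is bounded. If
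$K/m\to\infty$ along a subsequence, both quantities diverge there for $s=m$.
\hfill$\square$

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}
\item Chierichetti, F., Dasgupta, A., Kumar, R. and Lattanzi, S. (2014). Learning
entangled single-sample Gaussians. \emph{ACM-SIAM Symposium on Discrete
Algorithms}.
\item Compton, S. and Valiant, G. (2024). Near-optimal mean estimation with
unknown, heteroskedastic variances. \emph{ACM Symposium on Theory of Computing}.
arXiv:2312.02417.
\item Devroye, L., Lattanzi, S., Lugosi, G. and Zhivotovskiy, N. (2023). On mean
estimation for heteroscedastic random variables. \emph{Ann. Inst. Henri
Poincar\'e Probab. Stat.} 59, 1--20.
\item Diakonikolas, I., Kane, D. M., Liu, S. and Pittas, T. (2025). Entangled mean
estimation in high-dimensions. arXiv:2501.05425.
\item Han, Y., Shetty, A. and Shkrob, J. (2026). An empirical Bayes perspective on
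heteroskedastic mean estimation. arXiv:2603.13499.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random
variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.
\item Liang, Y. and Yuan, H. (2020). Learning entangled single-sample Gaussians in
the subset-of-signals model. \emph{Conference on Learning Theory}.
\item Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially
consistent observations. \emph{Econometrica} 16, 1--32.
\item Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a
single functional. \emph{Biometrika} 75, 237--249.
\item Pensia, A., Jog, V. and Loh, P.-L. (2022). Estimating location parameters in
sample-heterogeneous distributions. \emph{Information and Inference} 11. See also
arXiv:1907.03087.
\item Qin, J. and Lawless, J. (1994). Empirical likelihood and general estimating
equations. \emph{Ann. Statist.} 22, 300--325.
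\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}.
Springer, New York.
\item Wang, H.-H., Wu, Y., Fu, Y. and Wang, X. (2012). Data fusion using robust
empirical likelihood inference. arXiv:1210.0773.
\item Xia, D. (2019). Non-asymptotic bounds for percentiles of independent
non-identical random variables. \emph{Statist. Probab. Lett.} 152, 111--120.
\item Yuan, H. and Liang, Y. (2020). Learning entangled single-sample
distributions via iterative trimming. \emph{International Conference on
Artificial Intelligence and Statistics}.
\end{list}}

\end{document}
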